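\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Blockwise Margins: How Large Must a Block Be\\ in a Wide Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blockwise adaptive methods share one stepsize among a group of parameters, partly in the hope of keeping the implicit bias of gradient descent. Each partition into blocks defines its own max-margin problem. We ask how large the blocks must be for the solutions of this problem to have nearly optimal Euclidean margin. For wide ReLU networks, the answer is governed by rank. Suppose that the rows of the input layer are not split, and that the other blocks have at least $k$ entries. Compared with any network whose inner layers have rank $r$, the margin drops by a factor $O(1+\sqrt{r\log r/k})$ per inner layer, and the loss vanishes when $k\gg r\log r$. The shapes of the blocks do not matter, and $k$ need not grow with the width. Conversely, at depth three we construct data on which every partition with inner blocks of size at most $k$ loses a factor $\Omega(\sqrt{r/k})$. For a coordinate-wise inner layer at this depth, the worst-case loss is exactly of order $\sqrt r$.
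\end{abstract}

\section{Introduction}

Adam \cite{adam} keeps a separate stepsize for every parameter. This often speeds up training, but it also changes which solution is found, sometimes at a large cost in test error \cite{wilson}. Zheng and Kwok \cite{zk} proposed a compromise, BAGM, in which all parameters in a block share one adaptive stepsize. Recent memory-efficient optimizers share stepsizes in the same way \cite{adammini,gefen}.

The case made for blocks in \cite{zk} starts from implicit bias. If one layer of a suitable network is trained from zero with a single adaptive stepsize, while the others are held fixed, then its limit has minimum Euclidean norm. The experiments in \cite{zk}, however, train all layers together, and three of the four block constructions cut the layers into smaller pieces. This suggests a question: \emph{how finely can the layers be cut before the preferred solution stops being a good Euclidean solution?}

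We study this question through margins. Gradient descent is associated with the Euclidean max-margin problem, and Adam with the $\ell_\infty$ one. A partition into blocks gives an intermediate problem, in which each block has bounded root mean square. We compare the global solutions of these problems. One might expect the answer to depend on how the blocks are aligned with the neurons, or on the fraction of a layer that a block covers. Above the input layer, a large enough absolute size makes both irrelevant.

Our first result (Theorem~\ref{thm:upper}) shows that blocks of any shape are harmless once their size $k$ is well above $r\log r$, where $r$ is the rank of a good Euclidean solution. The required size depends only on the sample size, or only on the normalized margin. Thus a layer of width $m$ can be cut into $\Omega(m^2)$ blocks at almost no cost. Our second result (Theorem~\ref{thm:lower}) shows that the threshold is right up to the logarithm. Below it, the preferred predictor can be $\Omega(\sqrt{r/k})$ times worse, even if the first and last layers are not cut at all.

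{\bf Notations}. We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=\max(z,0)$. The Euclidean norm of a vector and the operator norm of a matrix are both $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. An entry, a row and a column of $W$ are $W[i,j]$, $W[i,:]$ and $W[:,j]$. Indicators are written $\one[\cdot]$, and logarithms are natural.

\section{Related Work}

On homogeneous networks, the limit directions of gradient flow after separation are KKT points of the Euclidean max-margin problem \cite{lyuli}. This extends to stochastic subgradient descent when the normalized margin stays positive \cite{ss}, and to steepest descent in any norm with the corresponding margin \cite{tsilivis}. Block-normalized gradient descent is a steepest descent method \cite{balles}. Adam without its damping constant has an $\ell_\infty$ bias on linear models \cite{zzc} and, under assumptions on the trajectory and the schedule, on smooth homogeneous networks \cite{gv1}. Damping \cite{wang} and other schedules \cite{gv2} can change this. Row and column normalization have been studied for their generalization \cite{kim} and their scaling with width \cite{xu}. These works treat the geometry of a given optimizer. We ask when different geometries select equally good deep networks.

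The function-space cost of Euclidean weights at large width is studied in \cite{savarese,jacot,parkinson}. Closest to our setting, Neyshabur et al.\ \cite{nts} consider group norms over the incoming weights of each neuron. They relate per-neuron bounds to path norms and determine when capacity grows with width. We know of no earlier comparison for arbitrary partitions, or of a lower bound caused by cutting an inner layer.

Several of our tools are known. Rescaling and replicating neurons are standard \cite{nts}, and they suffice when all blocks are whole rows. For general blocks we add leverage-score sampling, as in spectral sparsification \cite{spielman}, and matrix concentration \cite{tropp}. The lower bound starts from the fact that the odd part of a bias-free two-layer ReLU network is linear \cite{basri}. Arguing from the kinks of a function is also the method used to show that $\max(0,x_1,x_2)$ needs two hidden layers \cite{mukherjee}. Here we must further bound how many kinks one second-layer neuron can serve.

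\section{Blockwise Margin Maximization}

\subsection{Blockwise vs Euclidean Margin}

Let $(x_i,y_i)\in\R^d\times\{\pm1\}$, $i\in[n]$, be the training data, and let $X=\max_i\|x_i\|$. We consider fully connected networks of depth $L\ge3$,
\[
f_W(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\R .
\]
We call $W_2,\dots,W_{L-1}$ the \emph{inner} layers. The \emph{rank} of the network is the largest rank of an inner layer. The network being trained has $m$ neurons in each hidden layer.

A partition $\cP$ divides the entries of each layer into blocks $\cG_b$ of sizes $d_b$. BAGM divides the update of block $b$ by the square root of a moving average of $\|g_{\cG_b}\|^2/d_b$, where $g$ is the gradient. Without averaging, momentum or damping, block $b$ moves by $-\eta\sqrt{d_b}\,g_{\cG_b}/\|g_{\cG_b}\|$. This is normalized steepest descent for the norm
\begin{equation}\label{eq:norm}
\max_b\ \|W_{\cG_b}\|/\sqrt{d_b}.
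\end{equation}
For a layer with $D_l$ entries, put
\[
\|W_l\|_\cP=\sqrt{D_l}\,\max_{b\text{ in layer }l}\|W_{\cG_b}\|/\sqrt{d_b}.
\]
Splitting a block cannot decrease this norm, and it equals $\|W_l\|_F$ when the layer is one block.

\begin{definition}
The Euclidean and blockwise margins of a network with nonzero layers are
\[
\gamma(W)=\frac{\min_iy_if_W(x_i)}{\prod_l\|W_l\|_F},\qquad
\gamma_\cP(W)=\frac{\min_iy_if_W(x_i)}{\prod_l\|W_l\|_\cP}.
\]
Let $\gamma^*$ be the supremum of $\gamma$ over networks of depth $L$ and all widths. We assume $\gamma^*>0$.
\end{definition}

The network is homogeneous in each layer. Hence, up to rescaling the layers, maximizing $\gamma_\cP$ is the max-margin problem for the norm (\ref{eq:norm}), and maximizing $\gamma$ is the Euclidean one. At a fixed width, maximizers exist by compactness. A network that separates the data satisfies
\begin{equation}\label{eq:order}
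\gamma_\cP(W)\le\gamma(W)\le\gamma^* .
\end{equation}
A lower bound on $\max_W\gamma_\cP(W)$ therefore bounds the Euclidean margin of \emph{every} maximizer, and of every approximate maximizer.

\subsection{Margin Analysis for Large Blocks}

We use two assumptions on the partition.

\begin{assumption}\label{as:rows}
Each block of $W_1$ is a union of rows.
\end{assumption}

\begin{assumption}\label{as:size}
Each block of an inner layer has at least $k$ entries.
\end{assumption}

The inner blocks may be rows, columns, tiles or scattered sets of entries. The output layer may be cut in any way. The following theorem compares the blockwise problem with an arbitrary reference network.

\begin{theorem}\label{thm:upper}
Let $V$ be a network of depth $L$, rank at most $r$ and hidden widths at most $N$, with $\gamma(V)>0$. Let $0<\epsilon<1/(4L)$ and
\[
m\ \ge\ kN\Big(\frac{LX}{\epsilon\,\gamma(V)}\Big)^2 .
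\]
Then, for every partition satisfying Assumptions~\ref{as:rows} and \ref{as:size},
\[
\max_W\gamma_\cP(W)\ \ge\ \frac{1-4L\epsilon}{\Phi^{L-2}}\,\gamma(V),\qquad
\Phi=\min\left\{1+\frac5\epsilon\sqrt{\frac{r\log(er)}k},\ \sqrt{\frac{2r}\epsilon}\right\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It makes each neuron of the wide network a rescaled copy of a random neuron of $V$. When $V$ is balanced, the squared entries of an inner layer are dominated by \emph{pairwise uncorrelated} variables, even within one row or column. This is why the shape of a block does not matter. Among so many blocks, some will still be too heavy. We empty them by a rule that decides on each entry without looking at its two endpoints. Such a rule shrinks each neuron by a scalar but hardly changes its direction.

Every data set has nearly optimal reference networks of bounded rank. This gives a block size that is independent of the width and of the input dimension.

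\begin{corollary}\label{cor:size}
Let $0<\epsilon<1/(5L)$, and put
\[
r=\min\left\{n,\ \Big\lceil\Big(\frac{LX}{\epsilon\gamma^*}\Big)^2\Big\rceil\right\},\qquad
k=\big\lceil25\,\epsilon^{-4}\,r\log(er)\big\rceil .
\]
There is $m_0$ such that, for all $m\ge m_0$ and all partitions satisfying Assumptions~\ref{as:rows} and \ref{as:size}, every maximizer $W$ of $\gamma_\cP$ has $\gamma(W)\ge\gamma_\cP(W)\ge(1-5L\epsilon)\gamma^*$.
\end{corollary}

Generalization bounds that depend on the Euclidean margin, such as the width-free bound of \cite{golowich}, thus apply to these maximizers with essentially their best possible value.

Next, we apply the theorem to the constructions of \cite{zk}. On a fully connected layer, B.1 uses one block, B.2 and B.3 use one block per output neuron, and B.4 uses one block per input neuron. Only B.4 violates Assumption~\ref{as:rows}.

\begin{corollary}\label{cor:four}
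As $m\to\infty$, $\max_W\gamma_\cP(W)$ tends to $\gamma^*$ for B.1, B.2 and B.3. For B.4 it tends to
\[
\gamma^{\rm col}=\sup_V\frac{\min_iy_if_V(x_i)}{\sqrt d\,\max_j\|V_1[:,j]\|\ \prod_{l\ge2}\|V_l\|_F}.
\]
\end{corollary}

So the effect of B.4 survives only in the input layer. The reason is that hidden neurons can be replicated and input coordinates cannot. For the single example $x_1=(1,0,\dots,0)$ we have $\gamma^*=1$ and $\gamma^{\rm col}=1/\sqrt d$. Hence Assumption~\ref{as:rows} cannot be dropped from Theorem~\ref{thm:upper}.

\subsection{Lower Bound for Small Blocks}

Could a better construction remove the dependence on $r$? Linear examples give no obstruction. A sparse linear map can be spread over dense weights by a change of basis, and with one output the best linear network has rank one. An obstruction must therefore involve the nonlinearities, and it must hold at every width. The following theorem provides one.

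\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $L=3$, $r\ge65$ and $k\ge1$. There are a finite data set and a network $V$ of rank at most $r$, with $\gamma(V)>0$, such that the following holds for every $m\ge2$ and every partition whose blocks in $W_2$ have at most $k$ entries. If $W$ maximizes $\gamma_\cP$, then
\[
\gamma(W')\ \le\ C\sqrt{k/r}\ \gamma(V)
\]
for every network $W'$, of any width, with $f_{W'}=f_W$.
\end{theorem}

The conclusion concerns the predictor, so no reparameterization can repair the loss. The theorem covers the coordinate-wise partition of Adam. It also covers partitions in which $W_1$ and $W_3$ are single blocks. For these, the blockwise problem is invariant under rotations of the input, so the loss has a different source from the one in \cite{wilson}.

Taking $\epsilon=1/24$ in Theorem~\ref{thm:upper}, we obtain matching bounds at depth three. Under Assumption~\ref{as:rows}, with inner blocks of size $k\le r$, the worst-case loss at large width relative to networks of rank $r$ is
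\[
\Omega\big(\sqrt{r/k}\big)\qquad\text{and}\qquad O\big(\sqrt{r\log(er)/k}\big).
\]
For $k=1$ it is $\Theta(\sqrt r)$.

The proof is in Appendix~\ref{app:lower}. The labels are computed by $K\approx r/3$ small subnetworks in parallel, with a product of Frobenius norms of order $K^{3/2}$. Under an entrywise bound on $W_2$, the same solution costs $K^2$. To do better, a second-layer neuron would have to serve many subnetworks. A neuron helps only at points where its preactivation is nearly zero, and we show that this becomes exponentially rare as its total share of the work grows. Finally, we add a faint copy of the label to the input. The blockwise solution relies on this feature, and so has a large Lipschitz constant.

\section{Conclusion}

We compared the max-margin problem of a block partition with the Euclidean one. In a wide network with unsplit input rows, blocks of any shape lose almost nothing once their size is well above the rank of a good solution, up to a logarithm. Smaller blocks can lose a factor $\sqrt{r/k}$.

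The results concern global and nearly global maximizers in bias-free networks. They do not show that BAGM reaches such a point, and block shape may well affect the speed of training. The data in Theorem~\ref{thm:lower} are a worst-case construction, with $e^{O(r\log r)}$ points of widely different norms. We leave open whether smaller data sets give the same loss, whether the logarithm is needed, and whether the losses of successive layers multiply when $L>3$.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Symbols introduced in an appendix are local to it. Splitting blocks cannot decrease $\|\cdot\|_\cP$, so we may assume that every inner block has $k\le d_b<2k$.

\begin{lemma}\label{lem:balance}
Without decreasing $\gamma(V)$ or increasing the bounds $r$ and $N$, we may assume that $\|V_l\|_F=1$ for all $l$, and that every neuron $s$ of hidden layer $l$ satisfies
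\[
p_l(s):=\|V_{l+1}[:,s]\|^2=\|V_l[s,:]\|^2>0 .
\]
\end{lemma}
\begin{proof}
Rescale the layers to unit norm. The networks of the same shape that compute the same function and have rank at most $r$ form a closed set. Choose one that minimizes $\sum_l\|V_l\|_F^2$. This sum is at most $L$, so the product of the norms is at most $1$ and the margin has not decreased.

Multiplying the incoming weights of a neuron by $c>0$, and its outgoing weights by $1/c$, preserves the function and the ranks. By minimality, its incoming and outgoing norms are equal. All layers then have the same norm. Rescale this norm to $1$ and delete the neurons whose weights vanish.
\end{proof}

Each $p_l$ is a probability distribution. For a nonzero matrix with compact singular value decomposition $U\Sigma Z^T$, let $U_s$ and $Z_t$ be the rows of $U$ and $Z$, written as column vectors. Its row and column \emph{leverage distributions} are proportional to $\|U_s\|^2$ and $\|Z_t\|^2$. In both cases the normalizing constant is the rank. Define
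\[
\pi_l=(1-\epsilon)p_l+\tfrac\epsilon2\,(\text{row leverage of }V_l)+\tfrac\epsilon2\,(\text{column leverage of }V_{l+1}),
\qquad R=2r/\epsilon .
\]
Independently for each neuron $i\in[m]$ of each hidden layer $l$, draw a \emph{type} $\tau_i\sim\pi_l$. When a layer $l$ is fixed, $i,i'$ denote neurons of layer $l$, and $j,j'$ denote neurons of layer $l-1$. For an inner layer, put
\[
\kappa(s,t)=\frac{(1-\epsilon)V_l[s,t]^2}{\pi_l(s)\pi_{l-1}(t)} .
\]

\begin{lemma}\label{lem:kernel}
Fix an inner layer $l$, and let $s\sim\pi_l$ and $t\sim\pi_{l-1}$.
\begin{enumerate}
\item[(i)] There are positive semidefinite matrices $A_s,A'_t$ of order at most $r$, and vectors $v_t,v'_s$ of norm at most $1$, such that
\[
\kappa(s,t)=v_t^TA_sv_t=(v'_s)^TA'_tv'_s,\qquad \E A_s=\E A'_t=I,\qquad \|A_s\|,\|A'_t\|\le R .
\]
In particular, $\kappa\le R$.
\item[(ii)] There is a function $\bar\kappa\ge\kappa$ such that the $m^2$ variables $\bar\kappa(\tau_i,\tau_j)$ are pairwise uncorrelated, with mean $1$ and variance at most $2R$.
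\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $V_l=U\Sigma Z^T$, so that $V_l[s,t]=\ip{U_s}{\Sigma Z_t}$ and $\|\Sigma Z_t\|^2=p_{l-1}(t)$. Take
\[
A_s=U_sU_s^T/\pi_l(s),\qquad v_t=\sqrt{(1-\epsilon)/\pi_{l-1}(t)}\ \Sigma Z_t .
\]
The claims follow from $U^TU=I$, $\pi_l(s)\ge\epsilon\|U_s\|^2/(2r)$ and $\pi_{l-1}\ge(1-\epsilon)p_{l-1}$. The primed objects are defined symmetrically, using $\|\Sigma U_s\|^2=p_l(s)$.

(ii) Let $\alpha(s)=1-\E_t\kappa(s,t)$ and $\beta(t)=1-\E_s\kappa(s,t)$. By (i), both lie in $[0,1]$. Both have mean $\epsilon$, since $\|V_l\|_F=1$. Set $\bar\kappa(s,t)=\kappa(s,t)+\alpha(s)\beta(t)/\epsilon$. Its mean over either argument, with the other fixed, is exactly $1$. Also $0\le\bar\kappa\le2R$, so $\E\bar\kappa^2\le2R$. Of two distinct entries, one has an endpoint that the other lacks. Averaging over the type of that endpoint shows that their covariance is zero.
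\end{proof}

Put $G=\log(er)/\epsilon$ and $\Delta=2\sqrt{kRG}+RG$. Consider an entry $(i,j)$ of an inner layer. Divide the \emph{other} entries of its block into those in column $j$, those in row $i$, and the rest. Call these sets $B_1,B_2,B_3$. The entry is \emph{safe} if
\[
\Big\|\sum_{(i',j)\in B_1}A_{\tau_{i'}}\Big\|\le|B_1|+\Delta,\qquad
\Big\|\sum_{(i,j')\in B_2}A'_{\tau_{j'}}\Big\|\le|B_2|+\Delta,\qquad
\sum_{(i',j')\in B_3}\bar\kappa(\tau_{i'},\tau_{j'})\le|B_3|+\Delta .
\]
Let $S_{ij}$ be the indicator of this event. It depends on neither $\tau_i$ nor $\tau_j$. It depends on at most $2k-2$ types in each of the two layers.

\begin{lemma}\label{lem:safe}
Each entry is safe with probability at least $1-3\epsilon$. If a block contains a safe entry, then the average of $\kappa(\tau_i,\tau_j)$ over the block is at most $\Phi^2$.
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}. If $Y_a$ are independent, centered, symmetric matrices of order at most $r$, with $\lambda_{\max}(Y_a)\le R$ and $\|\sum_a\E Y_a^2\|\le v$, then
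\[
\Pr\Big(\lambda_{\max}\Big(\sum_aY_a\Big)\ge\Delta\Big)\le r\exp\Big(-\frac{\Delta^2/2}{v+R\Delta/3}\Big).
\]
Since $\E(A_s-I)^2\preceq RI$, we may take $v=2kR$. We have $\Delta^2\ge4kRG+\frac23RG\Delta$. So each of the first two conditions fails with probability at most $re^{-G}\le\epsilon$. By Lemma~\ref{lem:kernel}(ii) and Chebyshev's inequality, the third fails with probability at most $4kR/\Delta^2\le1/G\le\epsilon$.

Suppose that $(i,j)$ is safe. By Lemma~\ref{lem:kernel}, the sum of $\kappa$ over each $B_a$ is at most $|B_a|+\Delta$, and the entry itself contributes at most $R$. With $u=\sqrt{RG/k}$, the block average is at most
\[
1+(3\Delta+R)/k\le1+6u+4u^2\le(1+3u)^2 .
\]
Here $3u\le(5/\epsilon)\sqrt{r\log(er)/k}$. The average is also at most $R$.
\end{proof}

Define the wide network by
\[
W_1[i,:]=\frac{V_1[\tau_i,:]}{\sqrt{m\pi_1(\tau_i)}},\qquad
W_l[i,j]=\frac{S_{ij}\,V_l[\tau_i,\tau_j]}{m\sqrt{\pi_l(\tau_i)\pi_{l-1}(\tau_j)}},\qquad
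W_L[j]=\frac{V_L[\tau_j]}{\sqrt{m\pi_{L-1}(\tau_j)}} .
\]

\begin{lemma}\label{lem:approx}
There are random variables $\rho\in[0,1]$ and $\zeta\ge0$ such that $|f_W(x)-\rho f_V(x)|\le\zeta\|x\|$ for all $x$, and
\[
\E\rho\ge1-3(L-2)\epsilon,\qquad \E\zeta\le3L\sqrt{kN/m}.
\]
\end{lemma}
\begin{proof}
Put $\rho_i=1$ on the first hidden layer, and $\rho_i=\frac1m\sum_jS_{ij}\rho_j$ on later ones. Let $\rho$ be the average of $\rho_j$ over the last hidden layer. Then $\rho$ is the fraction of paths whose $L-2$ inner entries are all safe. Lemma~\ref{lem:safe} and a union bound give the estimate of $\E\rho$.

Let $Q_l$ be the matrix whose row $i$ has the entry $\rho_i/\sqrt{m\pi_l(\tau_i)}$ in column $\tau_i$, and zeros elsewhere. Then $\sigma(Q_lh)=Q_l\sigma(h)$ for every $h$, and $W_1=Q_1V_1$. Put $Q_L=\rho$ and $E_l=W_lQ_{l-1}-Q_lV_l$ for $l\ge2$. For an inner layer,
\begin{equation}\label{eq:E}
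E_l[i,t]=\frac{V_l[\tau_i,t]}{\sqrt{m\pi_l(\tau_i)}}\cdot\frac1m\sum_jc_j\xi_j,\qquad
c_j=S_{ij}\rho_j,\qquad \xi_j=\frac{\one[\tau_j=t]}{\pi_{l-1}(t)}-1 .
\end{equation}
For $l=L$ the same formula holds with prefactor $V_L[t]$ and $c_j=\rho_j$.

Condition on all types outside layer $l-1$. The $\xi_j$ are independent and centered, with $\E\xi_j^2\le1/\pi_{l-1}(t)$. The coefficient $c_j\in[0,1]$ does not depend on $\tau_j$. Let $I_{jj'}$ be the largest change in $c_j$ that can be caused by changing $\tau_{j'}$. Each safety indicator depends on at most $2k-2$ types of this layer. Moreover, $\rho_j$ is either constant or an average of such indicators multiplied by fixed numbers in $[0,1]$. Hence $\sum_{j'}I_{jj'}\le4k-4$.

For $j\ne j'$, let $\tilde c_j$ be $c_j$ with $\tau_{j'}$ replaced by a fixed value. The product $\tilde c_j\xi_jc_{j'}$ does not depend on $\tau_{j'}$, so $\E[\tilde c_j\xi_jc_{j'}\xi_{j'}]=0$. It follows that $|\E[c_j\xi_jc_{j'}\xi_{j'}]|\le I_{jj'}/\pi_{l-1}(t)$. Adding the diagonal terms gives
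\[
\E\Big(\frac1m\sum_jc_j\xi_j\Big)^2\le\frac{4k}{m\,\pi_{l-1}(t)} .
\]
The squared prefactors in (\ref{eq:E}), summed over $i$, have mean $p_{l-1}(t)$. Therefore
\begin{equation}\label{eq:Ebound}
\E\|E_l\|_F^2\le\frac{4k}m\sum_t\frac{p_{l-1}(t)}{\pi_{l-1}(t)}\le\frac{4kN}{(1-\epsilon)m}.
\end{equation}

Let $h_l^W$ and $h_l^V$ be the outputs of layer $l$ in the two networks. Since $\|h_l^V\|\le\|x\|$ and $\sigma$ is $1$-Lipschitz,
\[
\|h_l^W-Q_lh_l^V\|\le\|W_l\|_F\,\|h_{l-1}^W-Q_{l-1}h_{l-1}^V\|+\|E_l\|_F\|x\| .
\]
So we may take $\zeta=\sum_{l\ge2}\|E_l\|_F\prod_{l'>l}\|W_{l'}\|_F$. Given the types in layers below $l'$, the mean of $\|W_{l'}\|_F^2$ is at most $1/(1-\epsilon)$. For inner layers this follows from $\E_s\kappa(s,t)\le1$, and for $l'=L$ it holds surely. The tower rule, the Cauchy--Schwarz inequality and (\ref{eq:Ebound}) now give
\[
\E\zeta\le2L(1-\epsilon)^{-L/2}\sqrt{kN/m}\le3L\sqrt{kN/m}. \qedhere
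\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Every row of $W_1$, and every entry of $W_L$, has squared norm at most $1/((1-\epsilon)m)$. With Assumption~\ref{as:rows}, this gives $\|W_1\|_\cP,\|W_L\|_\cP\le(1-\epsilon)^{-1/2}$. In an inner layer, a block without a safe entry is zero. Lemma~\ref{lem:safe} covers the other blocks, so $\|W_l\|_\cP\le\Phi(1-\epsilon)^{-1/2}$. These bounds hold for every outcome.

By Lemma~\ref{lem:approx}, $\min_iy_if_W(x_i)\ge\rho\gamma(V)-\zeta X$. The condition on $m$ gives
\begin{equation}\label{eq:mean}
\E[\rho\gamma(V)-\zeta X]\ge(1-3(L-1)\epsilon)\,\gamma(V).
\end{equation}
Choose an outcome with $\rho\gamma(V)-\zeta X\ge(1-3L\epsilon)\gamma(V)$. The theorem follows from $(1-\epsilon)^{L/2}(1-3L\epsilon)\ge1-4L\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:size}}
\begin{proof}
Take $V$ with layers of unit Frobenius norm and $\gamma(V)\ge(1-\epsilon)\gamma^*$. If $r=n$, compose each inner layer with the orthogonal projection onto the span of its $n$ training inputs. This preserves the training outputs.

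Otherwise, keep the $r$ largest singular values of each inner layer. Each layer changes by at most $1/\sqrt r$ in operator norm. The training outputs then change by at most $LX/\sqrt r\le\epsilon\gamma^*$.

Neither operation increases a norm. We obtain a network of rank at most $r$ and margin at least $(1-2\epsilon)\gamma^*$. The choice of $k$ gives $\Phi\le1+\epsilon$. Now apply Theorem~\ref{thm:upper} and (\ref{eq:order}), noting that $(1-4L\epsilon)(1+\epsilon)^{2-L}(1-2\epsilon)\ge1-5L\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:four}}
\begin{proof}
All four constructions have inner blocks of size at least $m$. The first claim follows from Corollary~\ref{cor:size} and (\ref{eq:order}).

For B.4, $\|W_1\|_\cP=\sqrt d\max_j\|W_1[:,j]\|$, so $\max_W\gamma_\cP(W)\le\gamma^{\rm col}$. For the converse, take a separating network $V$ and reduce its rank to at most $n$ as above. Normalize $\sqrt d\max_j\|V_1[:,j]\|=1$, which implies $\|V_1\|_F\le1$. Apply the argument of Lemma~\ref{lem:balance} to layers $2,\dots,L$ only. Put $p_1(s)=\|V_2[:,s]\|^2$ and delete the neurons with $p_1(s)=0$. Let $\bar\gamma=\min_iy_if_V(x_i)$ after these steps. It is at least the ratio in the definition of $\gamma^{\rm col}$ for the original network.

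The row norms of $V_1$ were used only to bound $\|W_1\|_\cP$. So, for fixed $\epsilon$ and $k$ and for large $m$, (\ref{eq:mean}) holds with $\bar\gamma$ in place of $\gamma(V)$. Each $\|W_1[:,j]\|^2$ is an average of $m$ i.i.d.\ bounded variables with mean $\|V_1[:,j]\|^2$. Hence $\|W_1\|_\cP\le(1-\epsilon)^{-1/2}$ with probability tending to $1$. Since $\rho\bar\gamma-\zeta X\le\bar\gamma$, for large $m$ this event contains an outcome with $\rho\bar\gamma-\zeta X\ge(1-3L\epsilon)\bar\gamma$. Thus
\[
\liminf_{m\to\infty}\max_W\gamma_\cP(W)\ge(1-4L\epsilon)\Phi^{2-L}\bar\gamma .
\]
Let $k\to\infty$, then $\epsilon\to0$, and take the supremum over $V$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $K=2H+1$ be the largest odd integer with $3K+2\le r$. Then $K\ge21$ and $K\ge r/4$. Put $\delta=K^{-2}$ and $d=2K+2$. Decompose $\R^d$ orthogonally into $K$ planes and two lines. The lines are spanned by unit vectors $e_0$ and $e_*=(1,\dots,1)/\sqrt d$. In plane $c\in[K]$, choose unit vectors $z_{c,1},z_{c,2},z_{c,3}$ with sum zero, and put $w_{c,a}=z_{c,a}+e_0$.

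Define scales $\Lambda_1=K^{2K^2}$ and $\Lambda_{s+1}=\Lambda_s^{2K+2}$. A \emph{test} consists of
\begin{itemize}
\item a scale $\Lambda\in\{\Lambda_s:s\in[3K^3]\}$ and a factor $\Theta\in\{K^{2s}:0\le s<K^2\}$;
\item an ordering $c_0,c_1,\dots,c_{K-1}$ of the planes;
\item directions $a_c\in[3]$ for $c\in[K]$, and multipliers $t_1,\dots,t_{K-1}\in\{\pm1,\pm2\}$.
\end{itemize}
Given a test, write $w_c=w_{c,a_c}$ and
\[
x^{(p)}=\sum_{q=p}^{K-1}t_q\Lambda^qw_{c_q}\quad(1\le p\le K),\qquad x^\circ=\Theta x^{(1)} .
\]
The \emph{value} of a function $F$ on the test is
\[
T(F)=\sum_{a=1}^3\big[F(x^\circ+z_{c_0,a})-F(x^\circ-z_{c_0,a})\big].
\]

The next four lemmas show that every network of the form
\begin{equation}\label{eq:F}
F=\sum_i\alpha_i\sigma(g_i),\quad g_i(x)=\sum_j\beta_{ij}\sigma(\ip{u_j}x),\qquad
\sum_i|\alpha_i|\le1,\quad|\beta_{ij}|\le1,\quad\sum_j\|u_j\|\le1,
\end{equation}
has value $O(\delta)$ on some test. Fix such a network. Each $g_i$ is positively homogeneous and $1$-Lipschitz. We call $\mu_j=\|u_j\|$ the \emph{mass} of neuron $j$, and discard neurons of zero mass.

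Neuron $j$ is \emph{unresolved} at scale $\Lambda$ if one of the $3K$ numbers $|\ip{u_j}{w_{c,a}}|/\mu_j$ lies in $(\Lambda^{-K-1},\Lambda^{-1/2}]$. These intervals are disjoint for different scales, so each neuron is unresolved at no more than $3K$ scales. We can therefore fix a scale $\Lambda$ at which the unresolved neurons have total mass at most $\delta$. All other components of the test are drawn independently and uniformly.

The \emph{support} of a resolved neuron is
\[
J_j=\{c:|\ip{u_j}{w_c}|>\Lambda^{-1/2}\mu_j\}.
\]
It depends only on the directions. For $c\notin J_j$ we have $|\ip{u_j}{w_c}|\le\Lambda^{-K-1}\mu_j$. Sums that mention $J_j$ run over resolved neurons only. For $0\le p<K$, define the even function
\[
\chi_{i,p}(v)=\frac12\sum_{j:\,J_j\subseteq\{c_0,\dots,c_p\}}\beta_{ij}|\ip{u_j}v| .
\]

\begin{lemma}\label{lem:local}
For every test at scale $\Lambda$, every $i$ and every $0\le p<K$, there is a vector $\ell$ such that, whenever $\Lambda^{-1}\le\|v\|\le3\Lambda^p$,
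\[
\big|g_i(x^{(p+1)}+v)-g_i(x^{(p+1)})-\ip\ell v-\chi_{i,p}(v)\big|\le2\delta\|v\| .
\]
\end{lemma}
\begin{proof}
The unresolved neurons contribute at most $\delta\|v\|$ to the increment of $g_i$. For a resolved neuron $j$, the planes outside $J_j$ contribute at most $4\Lambda^{-2}\mu_j$ in total to $\ip{u_j}{x^{(p+1)}}$, in absolute value.

Suppose that $J_j\not\subseteq\{c_0,\dots,c_p\}$, and let $q>p$ be the largest position with $c_q\in J_j$. In $\ip{u_j}{x^{(p+1)}+v}$, the term at position $q$ has modulus above $\Lambda^{q-1/2}\mu_j$. The lower positions and $v$ contribute at most $6\Lambda^{q-1}\mu_j$, and the higher positions at most $4\Lambda^{-2}\mu_j$. So the sign is constant on the ball $\|v\|\le3\Lambda^p$, and the increment of this neuron is linear in $v$.

Suppose instead that $J_j\subseteq\{c_0,\dots,c_p\}$. Then $|\ip{u_j}{x^{(p+1)}}|\le4\Lambda^{-2}\mu_j$. Since $|\sigma(b+s)-\sigma(b)-\sigma(s)|\le|b|$, the increment is within $4\Lambda^{-2}\mu_j$ of $\frac12\ip{u_j}v+\frac12|\ip{u_j}v|$. These errors sum to at most $4\Lambda^{-2}\le\delta\|v\|$.
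\end{proof}

The next lemma says that, up to small errors, only neurons that nearly vanish at $x^{(1)}$ contribute to the test. Put
\[
Y_a=\sum_i|\alpha_i|\,\one\big[|g_i(x^{(1)})|\le1\big]\,|\chi_{i,0}(z_{c_0,a})|,\qquad
Z=\sum_i|\alpha_i|\,\one\big[\delta<|g_i(x^\circ)|\le1\big].
\]

\begin{lemma}\label{lem:test}
We have $T(F)\le18\delta+6Z+2(Y_1+Y_2+Y_3)$ and $\E Z\le\delta$.
\end{lemma}
\begin{proof}
Write $z_a=z_{c_0,a}$. Apply Lemma~\ref{lem:local} with $p=0$ and $v=\pm z_a/\Theta$. By homogeneity,
\begin{equation}\label{eq:six}
\big|g_i(x^\circ\pm z_a)-g_i(x^\circ)\mp\ip\ell{z_a}-\chi_{i,0}(z_a)\big|\le2\delta .
\end{equation}
Recall that $\sum_az_a=0$. There are three cases.

If $|g_i(x^\circ)|>1$, then $g_i$ has the same sign at all six points. So $T(\sigma(g_i))$ is $0$ or $T(g_i)$, and $|T(g_i)|\le12\delta$ by (\ref{eq:six}).

If $\delta<|g_i(x^\circ)|\le1$, the Lipschitz bound gives $|T(\sigma(g_i))|\le6$. Given $x^{(1)}$, this case occurs for at most one of the $K^2$ values of $\Theta$. Hence $\E Z\le\delta$.

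If $|g_i(x^\circ)|\le\delta$, then $g_i(x^\circ\pm z_a)$ is within $|\chi_{i,0}(z_a)|+3\delta$ of $\pm\ip\ell{z_a}$. Also
\[
\sum_a\big[\sigma(\ip\ell{z_a})-\sigma(-\ip\ell{z_a})\big]=\sum_a\ip\ell{z_a}=0 .
\]
Thus $|T(\sigma(g_i))|\le18\delta+2\sum_a|\chi_{i,0}(z_a)|$. In this case $|g_i(x^{(1)})|\le1$, because $\Theta\ge1$. Summing over $i$ with weights $|\alpha_i|$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:rare}
Condition on the ordering and the directions. If $|\chi_{i,p}(w_{c_p})|>28\delta$ for at least $s$ positions $p\ge1$, then $\Pr(|g_i(x^{(1)})|\le1)\le2^{-s}$.
\end{lemma}
\begin{proof}
If $|g_i(x^{(1)})|\le1$, then for every $p\ge1$,
\begin{equation}\label{eq:small}
|g_i(x^{(p)})|\le\delta\Lambda^p,
\end{equation}
because $1+\|x^{(1)}-x^{(p)}\|\le7\Lambda^{p-1}$. Fix the multipliers $t_q$ with $q>p$, and put $\chi=\chi_{i,p}(w_{c_p})$. By Lemma~\ref{lem:local}, $\Lambda^{-p}g_i(x^{(p)})$ is within $6\delta$ of $\varphi(t_p)$, where $\varphi(t)=b+b't+\chi|t|$ for some constants $b,b'$. So (\ref{eq:small}) requires $|\varphi(t_p)|\le7\delta$.

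Suppose that three of the four values of $t_p$ satisfy this. By symmetry, we may take them to be $1$, $2$ and $-t$ with $t\in\{1,2\}$. Then $|b|=|2\varphi(1)-\varphi(2)|\le21\delta$. The identity $2t\chi=\varphi(t)+\varphi(-t)-2b$ now gives $|\chi|\le28\delta$.

Hence, at each of the $s$ given positions, (\ref{eq:small}) has conditional probability at most $1/2$. Revealing the multipliers in decreasing order of position proves the claim.
\end{proof}

\begin{lemma}\label{lem:key}
For every network of the form (\ref{eq:F}), some test has $T(F)\le C_0\delta$, where $C_0=5\cdot10^4$.
\end{lemma}
\begin{proof}
In Steps 1--3, we condition on the directions, so the supports are fixed. Put $A=60$ and
\[
\nu(c)=\sum_{j:\,J_j=\{c\}}\mu_j,\qquad
\kappa_i(c)=\frac12\sum_{j:\,J_j=\{c\}}\beta_{ij}|\ip{u_j}{w_c}| .
\]
Then $|\kappa_i(c)|\le\nu(c)$. For $c\notin\{c_1,\dots,c_p\}$, let $\omega_p(c)$ be the total mass of the neurons with
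\[
|J_j|\ge2\qquad\text{and}\qquad c\in J_j\subseteq\{c,c_1,\dots,c_p\}.
\]
Call $c$ \emph{$p$-clean} if $c\notin\{c_1,\dots,c_p\}$, $\nu(c)\le AH\delta$, and $\omega_q(c)\le Aq\delta$ for all $q\le p$. This property is determined by $c_1,\dots,c_p$. It implies $q$-cleanness for $q\le p$. Let $\Omega$ be the event that $c_0$ is $H$-clean.

\emph{Step 1: $\Pr(\Omega^c)\le0.1$.} We have $\E\nu(c_0)\le1/K$. A neuron whose support has size $s\ge2$ is counted in $\omega_H(c_0)$ with probability at most $(s/K)2^{1-s}\le1/K$. Hence $\E\omega_H(c_0)\le1/K$.

Condition on $c_0$ and $c_{p+1},\dots,c_{K-1}$. Then $c_p$ is uniform on the remaining $p$ planes. So a neuron counted in $\omega_p(c_0)$ is counted in $\omega_{p-1}(c_0)$ with probability at most $(p-1)/p$. Therefore $\omega_p(c_0)/p$ is a nonnegative supermartingale as $p$ decreases from $H$ to $1$. The maximal inequality for this process, and Markov's inequality for $\nu(c_0)$, give
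\[
\Pr(\Omega^c)\le\frac2{KAH\delta}\le\frac6A=0.1 .
\]

\emph{Step 2: witnesses.} Fix $i$. Call a position $p\in[H]$ a \emph{witness} if $c_p$ is $(p-1)$-clean and $|\kappa_i(c_p)|>3Ap\delta$. Let $N_i$ be the number of witnesses. It is determined by $c_1,\dots,c_H$.

Consider a neuron with $c_p\in J_j\subseteq\{c_0,\dots,c_p\}$ and $|J_j|\ge2$. It is counted in $\omega_p(c_0)$ if $c_0\in J_j$, and in $\omega_{p-1}(c_p)$ otherwise. Neurons with $c_p\notin J_j$ contribute at most $\delta$ to $\chi_{i,p}(w_{c_p})$. So on $\Omega$, every witness satisfies
\[
|\chi_{i,p}(w_{c_p})|\ge|\kappa_i(c_p)|-\omega_{p-1}(c_p)-\omega_p(c_0)-\delta>(A-1)\delta>28\delta .
\]
By Lemma~\ref{lem:rare},
\begin{equation}\label{eq:wit}
\E\Big[\one[\Omega]\,\one\big[|g_i(x^{(1)})|\le1\big]\,|\kappa_i(c_0)|\Big]
\le\E\Big[\one[\Omega]\,2^{-N_i}|\kappa_i(c_0)|\Big].
\end{equation}

\emph{Step 3: large coefficients produce many witnesses.} Reveal $c_1,\dots,c_H$ in this order, and only then $c_0$. Let $\pi_p$ be the probability that $p$ is a witness, given $c_1,\dots,c_{p-1}$. Put $\Pi=\sum_{p\le H}\pi_p$. Since $1-\pi_p/2\le e^{-\pi_p/2}$, iterated conditioning gives
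\begin{equation}\label{eq:super}
\E\big[2^{-N_i}e^{\Pi/2}\big]\le1 .
\end{equation}

Let $U$ be the set of $H$-clean planes. Its members are $(p-1)$-clean for every $p\le H$, so
\[
\pi_p\ge\frac1K\,\#\{c\in U:|\kappa_i(c)|>3Ap\delta\}.
\]
For $c\in U$ we have $|\kappa_i(c)|\le AH\delta$. Thus $c$ is counted for at least $|\kappa_i(c)|/(3A\delta)-1$ values of $p\in[H]$. Summing over $p$ yields
\[
\frac1K\sum_{c\in U}|\kappa_i(c)|\le3A\delta(1+\Pi)\le6A\delta\,e^{\Pi/2}.
\]
Given $c_1,\dots,c_H$, the plane $c_0$ is uniform on $H+1\ge K/2$ planes, and $\Omega$ is the event $c_0\in U$. By (\ref{eq:super}), the right side of (\ref{eq:wit}) is therefore at most $12A\delta$.

\emph{Step 4: averaging over the directions.} Let $Y=Y_{a_{c_0}}$. Since $z_{c,a}=w_{c,a}-e_0$, we have $|\chi_{i,0}(z_{c_0,a_{c_0}})-\kappa_i(c_0)|\le D$ for all $i$, where
\[
D=\frac12\sum_{j:\,J_j\subseteq\{c_0\}}|\ip{u_j}{e_0}|+\frac12\Lambda^{-K-1}.
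\]
For every $c$, $e_0=\frac13\sum_aw_{c,a}$. So if a resolved neuron has $|\ip{u_j}{e_0}|>\Lambda^{-K-1}\mu_j$, each plane belongs to its support independently with probability at least $1/3$. It follows that $\E D\le\Lambda^{-K-1}+(2/3)^{K-1}\le\delta$.

Together with Step 3, this gives $\E[Y\one[\Omega]]\le(12A+1)\delta=721\delta$. By Step 1 and Markov's inequality, $\Pr(Y>7210\delta)\le0.2$.

Neither $x^{(1)}$ nor the set $\{j:J_j\subseteq\{c_0\}\}$ depends on $a_{c_0}$. So $a_{c_0}$ is uniform and independent of $(Y_1,Y_2,Y_3)$, and $\Pr(\max_aY_a>7210\delta)\le0.6$. Also $\Pr(Z>4\delta)\le0.25$. Some test avoids both events. For this test, Lemma~\ref{lem:test} gives $T(F)\le(18+24+6\cdot7210)\delta\le C_0\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Let $M=K^2/(3C_0\sqrt k)$. For every test, every $a\in[3]$ and every $y\in\{\pm1\}$, include the example
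\[
x=x^\circ+y\,z_{c_0,a}+\frac yM\,e_*\qquad\text{with label }y .
\]

\emph{The reference network.} For each plane $c$, put $h_{c,a}(x)=\sigma(\ip{z_{c,a}}x)$, $h_c=\sum_ah_{c,a}$, and
\[
\psi_c=2\sum_a\sigma(2h_{c,a}-h_c)-\sigma(h_c).
\]
The vector $(h_{c,a})_a$ equals $(1,0,0)$ at $z_{c,1}$ and $(0,\frac12,\frac12)$ at $-z_{c,1}$. By symmetry and homogeneity, $\psi_c(tz_{c,a})=t$ for all $t\in\R$ and $a\in[3]$. Hence
\[
f_V(x)=\sum_c\psi_c(x)-\ip{e_0}x
\]
equals $y$ on every example. The linear term uses two neurons in each hidden layer. The first hidden layer has $3K+2\le r$ neurons, which bounds the rank. The squared Frobenius norms of the layers are $3K+2$, $12K+2$ and $13K+2$. Therefore
\begin{equation}\label{eq:ref}
\gamma(V)\ge1/(33K^{3/2}).
\end{equation}

\emph{A competitor.} Choose signs $s_1,\dots,s_m$ such that each sign occurs at least $m/3$ times. Take first-layer rows $s_je_*^T$, inner entries $s_is_j$ and output weights $s_i$. Within each layer, all entries have the same modulus. So for any partition the blockwise norms equal the Frobenius norms, whose product is $m^2$. On each example, the signed output is at least $m^2/(9M)$. Thus $\max_W\gamma_\cP(W)\ge1/(9M)$.

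\emph{The maximizer.} Let $W$ maximize $\gamma_\cP$, scaled so that $\min_iy_if_W(x_i)=1$. Then $\prod_l\|W_l\|_\cP\le9M$. By the Cauchy--Schwarz inequality and the bound on the block sizes,
\[
\sum_j\|W_1[j,:]\|\le\sqrt m\,\|W_1\|_\cP,\qquad
|W_2[i,j]|\le\frac{\sqrt k}m\|W_2\|_\cP,\qquad
\sum_i|W_3[i]|\le\sqrt m\,\|W_3\|_\cP .
\]
So $f_W/(9M\sqrt k)$ has the form (\ref{eq:F}). By Lemma~\ref{lem:key}, some test has $T(f_W)\le9M\sqrt k\,C_0\delta=3$. One of its six terms therefore satisfies $yf_W(x^\circ+yz_{c_0,a})\le1/2$. At the corresponding training example, which is at distance $1/M$, we have $yf_W\ge1$. Hence the Lipschitz constant of $f_W$ is at least $M/2$.

Any network $W'$ that computes $f_W$ must then have $\prod_l\|W'_l\|_F\ge M/2$. With (\ref{eq:ref}) and $K\ge r/4$, we conclude that
\[
\gamma(W')\le\frac2M=\frac{6C_0\sqrt k}{K^2}\le396\,C_0\sqrt{k/r}\ \gamma(V). \qedhere
\]
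\end{proof}

\end{document}
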